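# Minimax learning exponents of Gaussian kernels SVMC with slowly mixing samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support vector machine classification (SVMC) with the hinge loss and Gaussian kernels when the strong mixing coefficients of the sample decay only like $k^{-r}$, for an arbitrary $r>0$. With geometric noise exponent $\alpha$ and Tsybakov exponent $q\in[0,\infty]$, we prove the learning rate $m^{-\theta+\xi}$ for every $\xi>0$, where
$$\frac1\theta=1+\frac1\alpha+\frac1r+\frac{(1-1/r)_+}{q+1}.$$
No classifier has a larger exponent, even on reversible Markov chains. For conditionally independent labels we also find the exact exponent. It equals the i.i.d. exponent if and only if $r\ge q+1$. These results strengthen, and in one respect correct, the rates of Xu et al. (2014) for uniformly ergodic Markov chains.

**Keywords:** Gaussian kernels; SVMC; Markov chains; strong mixing; minimax rates

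## 1. Introduction

The learning rates of Gaussian kernels SVMC are well understood for independent and identically distributed (i.i.d.) samples. Steinwart and Scovel (2007) derived rates from a geometric noise condition and Tsybakov's condition. Steinwart and Christmann (2008) improved the exponent, and Hamm and Steinwart (2021) attained the improved exponent with only a logarithmic loss.

Less is known for dependent samples. Steinwart and Christmann (2009) treated strong mixing coefficients of order $\exp(-ck^\beta)$ through the inequality of Modha and Masry (1996), which reduces the sample size $m$ to $m^{\beta/(\beta+1)}$. Hang, Feng, Steinwart, and Suykens (2016) and Hang and Steinwart (2017) reduced the loss to logarithms for several exponentially mixing processes. Deb and Mukherjee (2024) and Brock and Nagler (2026) allowed polynomial decay in risk minimization, under stronger notions of mixing such as absolute regularity.

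Our starting point is Xu et al. (2014), who stated rates for Gaussian kernels SVMC with uniformly ergodic Markov chain (u.e.M.c.) samples. We keep their algorithm and their geometric noise condition. We drop the Markov property, replace exponential mixing by strong mixing of any polynomial order, and determine the best possible exponent. For example, under their noise condition alone, their Theorem 1 has an exponent below $\alpha d/(2+(2\alpha+1)d)$ in dimension $d$. We obtain the optimal exponent $\alpha/(2\alpha+1)$ as soon as the mixing coefficients are $O(1/k)$, and no smaller power of $1/k$ suffices.

The difficulty is that polynomial strong mixing provides no exponential inequality to pay for a union bound over the hypothesis space. We prove a maximal inequality that avoids this union bound.

Section 2 fixes the setting and Section 3 states the upper bounds. Section 4 contains the lower bounds and the comparisons with earlier work, and Section 5 concludes. The proofs are in two appendices.

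## 2. Preliminaries

### 2.1. SVMC algorithm

Let $X$ be the closed unit ball of $\mathbb R^d$ and let $\psi$ be a distribution on $\mathcal Z=X\times\{-1,1\}$ with marginal $\psi_X$. Fix a version $f_\psi(x)=\mathbb E[y\mid x]$ of the regression function. The Bayes classifier $f_c=\operatorname{sgn}f_\psi$, with $\operatorname{sgn}0=1$, minimizes $\mathcal R(h)=\psi\{h(x)\ne y\}$.

Let $S=(z_i)_{i=1}^m$ be a sample, with $z_i=(x_i,y_i)$ and $m\ge2$. Write $\psi g=\int g\,d\psi$ and $\psi_mg=\frac1m\sum_ig(z_i)$. The hinge errors are $\mathcal E(f)=\psi(1-yf(x))_+$ and $\mathcal E_m(f)=\psi_m(1-yf(x))_+$. Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\sigma^2\|x-x'\|^2)$ on $X$. The SVMC classifier is the sign of
$$f_{S,\lambda}=\arg\min_{f\in\mathcal H_\sigma}\{\mathcal E_m(f)+\lambda\|f\|_\sigma^2\}.\tag{1}$$
Clipping $f$ to $\bar f=\max\{-1,\min\{1,f\}\}$ preserves its sign and does not increase its hinge loss.

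### 2.2. Mixing samples and Markov chains

Put $\mathcal A_i^j=\sigma(z_i,\dots,z_j)$. The strong mixing coefficient is
$$a(k)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ i\ge1,\ A\in\mathcal A_1^i,\ B\in\mathcal A_{i+k}^m\}.$$
The absolute regularity coefficient $b(k)$ is the largest, over $i$, total variation distance between the joint law of $(z_1,\dots,z_i)$ and $(z_{i+k},\dots,z_m)$ and the product of their laws. Thus $a(k)\le b(k)$.

**Assumption 1.** Each $z_i$ has law $\psi$, and $a(k)\le(t_0/k)^r$ for all $k\ge1$, where $0<r<\infty$ and $1\le t_0\le m$.

**Remark 1.** A stationary Markov chain satisfies $b(k)\le\int\|P^k(\cdot|z)-\psi\|_{TV}\,d\psi(z)$ (Davydov, 1973). For a u.e.M.c., the integrand is at most $\gamma\rho^k$ with $\rho<1$. Assumption 1 then holds for every $r$, with $t_0$ independent of $m$. The assumption also covers polynomially ergodic chains and processes that are not absolutely regular.

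The next assumption is used only where stated.

**Assumption 2.** $\mathbb E[y_i\mid z_1,\dots,z_{i-1},x_i]=f_\psi(x_i)$ for all $i$.

It holds when, given all inputs, the labels are drawn independently from $\psi(\cdot\mid x_i)$.

## 3. Estimating learning rates

For $f:X\to[-1,1]$ let $g_f(z)=y(f_c(x)-f(x))$. This is the difference of the hinge losses of $f$ and $f_c$. Since $|f_c-f|\ge1$ wherever $\operatorname{sgn}f\neq f_c$,
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\int|f_\psi|\,|f_c-f|\,d\psi_X=\psi g_f .\tag{2}$$

Let $X_1,X_{-1},X_0$ be the sets where $f_\psi$ is positive, negative and zero. Set $\tau_x=\operatorname{dist}(x,X\setminus X_{\pm1})$ for $x\in X_{\pm1}$, and $\tau_x=0$ on $X_0$.

**Definition 1** (Steinwart & Scovel, 2007). The distribution $\psi$ has geometric noise exponent $\alpha\in(0,\infty)$ with constant $C_0$ if
$$\int|f_\psi(x)|\,e^{-\tau_x^2/t}\,d\psi_X(x)\le C_0t^{\alpha d/2}\qquad\text{for all }t>0.$$

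**Definition 2.** The distribution $\psi$ has Tsybakov exponent $q\in[0,\infty)$ with constant $C_1\ge1$ if $\psi_X\{|f_\psi|<t\}\le(C_1t)^q$ for all $t>0$. It has exponent $q=\infty$ if $|f_\psi|\ge1/C_1$ almost surely.

Every distribution has Tsybakov exponent $0$. Throughout this section, $\psi$ satisfies both definitions. The letter $C$ denotes constants depending only on $d,\alpha,q,r,C_0,C_1$ and the parameters $\kappa,\xi,C_2$ below. In particular, they do not depend on $m$ or $t_0$.

The approximation error is controlled by a form of a result of Steinwart and Scovel (2007).

**Lemma 1.** *For $\sigma\ge1$ there is $f_0\in\mathcal H_\sigma$ with $|f_0|\le1$, $\|f_0\|_\sigma^2\le C\sigma^d$ and $\psi g_{f_0}\le C\sigma^{-\alpha d}$.*

For the sample error we measure capacity cell by cell.

**Definition 3.** Take a measurable partition of $X$ into $N$ cells, and on each cell a nonempty set of at most $M$ measurable $[-1,1]$-valued functions. The functions on $X$ obtained by making one choice on each cell form an *$(N,M)$-class*.

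**Lemma 2.** *Let $\sigma\ge1$, $\kappa\ge1$ and $\xi>0$. There is an $(N,M)$-class $\mathcal F$ with $N\le C\sigma^dm^\xi$ and $M\le m^C$ such that, whenever $\|f\|_\sigma\le m^\kappa$, some member of $\mathcal F$ is within $C/m$ of $\bar f$ in the supremum norm.*

An $(N,M)$-class may have $M^N$ members. Our main tool charges only an arbitrarily small power of $M$. Put $H=\lceil\log_2m\rceil+1$ and $s=(1-1/r)_+$.

**Proposition 1.** *Suppose Assumption 1 holds. Let $A_1,\dots,A_N\subset\mathcal Z$ be disjoint measurable sets, and let $\mathcal G_j$ be a nonempty set of at most $M$ measurable functions with $|g|\le\mathbf 1_{A_j}$. For $0<\delta\le1$ put*
$$\nu=\frac{Nt_0}m,\qquad\Lambda=\frac\nu\delta+\Big(\frac\nu{\delta^s}\Big)^{r/(r+1)} .$$
*Then for every integer $n\ge1$,*
$$\mathbb E\sum_{j=1}^N\max_{g\in\mathcal G_j}\big(|\psi_mg-\psi g|-\delta\,\psi|g|\big)_+\le C_r\,M^{1/n}H^{2n+3}\Lambda,\tag{3}$$
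*where $C_r$ depends only on $r$.*

With the convention $1/\infty=0$, define
$$\theta(q,r)=\Big(1+\frac1\alpha+\frac1r+\frac{(1-1/r)_+}{q+1}\Big)^{-1},$$
$$\varepsilon_1=\Big(\frac{t_0}m\Big)^{\theta(q,r)},\qquad\varepsilon_2=\max\Big\{m^{-\theta(q,\infty)},\ \Big(\frac{t_0}m\Big)^{\theta(\infty,r)}\Big\}.$$

**Proposition 2.** *Suppose Assumption 1 holds. Let $\varepsilon=\varepsilon_1$, or let $\varepsilon=\varepsilon_2$ if Assumption 2 also holds. Let $\mathcal F$ be an $(N,M)$-class with $M\le m^{C_2}$ and $N\le w\varepsilon^{-1/\alpha}$, where $w\ge1$. Put $Z(\mathcal F)=\max_{f\in\mathcal F}(\psi g_f-4\psi_mg_f)$. Then for every $\xi>0$,*
$$\mathbb EZ(\mathcal F)\le Cw\,m^\xi\varepsilon .$$

These propositions lead to our main results.

**Theorem 1.** *Suppose Assumption 1 holds and let $\varepsilon=\varepsilon_1$. Fix $\kappa\ge1$ and choose*
$$m^{-\kappa}\le\lambda\le m^{-1},\qquad\varepsilon^{-1/(\alpha d)}\le\sigma\le2\varepsilon^{-1/(\alpha d)}.\tag{4}$$
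*Then for every $\xi>0$,*
$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{S,\lambda})-\mathcal R(f_c)\le\mathbb E\,\mathcal E(\bar f_{S,\lambda})-\mathcal E(f_c)\le Cm^\xi\varepsilon.\tag{5}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and choose the parameters by (4) with $\varepsilon=\varepsilon_2$. Then (5) holds with $\varepsilon=\varepsilon_2$.*

By Markov's inequality, in both theorems the excess misclassification error is at most $Cm^\xi\varepsilon/\eta$ with confidence $1-\eta$. The first corollary covers the settings of Xu et al. (2014).

**Corollary 1.** *Suppose that one of the following holds:*

- *each $z_i$ has law $\psi$ and $a(k)\le\bar a\exp(-ck^\beta)$ for some $\bar a,c,\beta>0$;*
- *the sample is a u.e.M.c. with stationary law $\psi$ and any initial law.*

*Then for every $\xi>0$, algorithm (1) with $\lambda=1/m$ and a suitable $\sigma$ has expected excess misclassification error $O(m^{-\theta(q,\infty)+\xi})$, where*
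$$\theta(q,\infty)=\frac{\alpha(q+1)}{\alpha(q+2)+q+1}.$$

For absolutely regular samples, none of $\alpha,q,r,t_0$ needs to be known. Let $m\ge6$ and $m'=\lfloor m/3\rfloor$. Run (1) on the first $m'$ observations with $\lambda=1/m'$ and each $\sigma\in\{1,2,4,\dots,2^H\}$. Let $\hat f$ be the clipped output with the smallest hinge error on the last $m'$ observations.

**Corollary 2.** *Suppose Assumption 1 holds with $b(k)$ in place of $a(k)$. Then $\mathbb E\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\le Cm^\xi\varepsilon_1$ for every $\xi>0$. If Assumption 2 also holds, $\varepsilon_1$ may be replaced by $\varepsilon_2$.*

Lemmas 1 and 2 are proved in Appendix A, and the other statements in Appendix B.

## 4. Optimality of the learning rates

### 4.1. Lower bounds

A learning rule assigns to each sample a classifier $h_S:X\to\{-1,1\}$ in a measurable way.

**Theorem 3.** *Fix $d,\alpha,q,r$. There are constants $C_*=C_*(\alpha,d)$ and $c=c(r)>0$ such that the following holds for every learning rule. In each part, $\psi$ satisfies Definitions 1 and 2 with $C_0=C_*$ and $C_1=1$.*

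*(a) For all $1\le t_0\le m$ there is a stationary reversible finite-state Markov chain with marginal $\psi$ and $b(k)\le(t_0/k)^r$ for which $\mathbb E\mathcal R(h_S)-\mathcal R(f_c)\ge c\,\varepsilon_1$.*

*(b) The same holds with $\varepsilon_2$ in place of $\varepsilon_1$, for a chain that also satisfies Assumption 2.*

*(c) There is a single $\psi$ such that, for i.i.d. samples and every $\xi>0$,*
$$\limsup_{m\to\infty}\mathbb P\{\mathcal R(h_S)-\mathcal R(f_c)\ge m^{-\theta(q,\infty)-\xi}\}\ge\tfrac18 .$$

The proof is in Appendix B. Thus Theorems 1 and 2 are minimax optimal up to the factor $m^\xi$, jointly in $m$ and $t_0$.

### 4.2. Discussions and comparisons

**The cost of dependence.** Fix $t_0$. Without Assumption 2, polynomial mixing preserves the i.i.d. exponent exactly when $q=0$ and $r\ge1$. With Assumption 2, it does so exactly when $r\ge q+1$. In both cases, general strongly mixing processes have the same minimax exponent as reversible Markov chains. A benefit from martingale noise was found earlier for the square loss by Ziemann and Tu (2022).

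**The theorems of Xu et al. (2014).** Their Theorem 2 assumes the geometric noise condition and a u.e.M.c. with $a(k)\le\bar a\exp(-ck^\beta)$. It states the exponent
$$\min\Big\{\alpha,\ \frac{2\beta}{\beta+1}\cdot\frac{\alpha d}{2+(1+p)(2\alpha+1)d}-\epsilon\Big\},\qquad0<p<1.\tag{6}$$
Their Theorem 1 has this exponent with $\beta=1$, the value that uniform ergodicity supplies. For $\beta\le1$, (6) is strictly smaller than $\theta(0,1)=\alpha/(2\alpha+1)$. Our Theorem 1 therefore gives a faster rate under weaker assumptions.

For large $\alpha$ and $\beta$, (6) exceeds $1/2$, and this part of their statement cannot hold. An i.i.d. sample meets their dependence assumptions for every $\beta$, while Theorem 3(c) with $q=0$ excludes all exponents above $\alpha/(2\alpha+1)$. The gap is in Step 2 of the proof of their Proposition 1. That step bounds the second moment of the excess hinge loss by a multiple of its mean, which the geometric noise condition does not justify. Theorem 1 gives a valid replacement: exponents near $1$ hold when $\alpha$, $q$ and $r$ are all large.

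**Other work.** The exponent $\theta(q,\infty)$ is the i.i.d. exponent of Steinwart and Christmann (2008, Chapter 8) and Hamm and Steinwart (2021), whose margin-noise exponent corresponds to $\alpha d$. The oracle inequality of Hang et al. (2016) loses only logarithms when $\beta\ge1$, so we claim no novelty for the exponent in that case. For $\beta<1$ their effective sample size is $m^{\beta/(\beta+1)}$, and Corollary 1 removes this polynomial loss. Their examples do not include polynomial strong mixing.

Deb and Mukherjee (2024) give upper bounds for empirical risk minimization under a margin condition. Their arguments use the coupling available under absolute regularity, which Assumption 1 does not provide. Shihab, Akter, and Sharma (2026) prove a lower bound of order $\sqrt{T_{\rm mix}/m}$ for geometrically ergodic chains in a model of fixed complexity. We know of no earlier determination of the minimax exponent under geometric noise and polynomial mixing, for SVMC or any other classifier.

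Proposition 1 may be viewed as a uniform counterpart of the Fuk–Nagaev inequality of Rio (2017, Chapter 6). The classical route through moment bounds (Andrews & Pollard, 1994) needs a mixing exponent that grows with the size of the class. Inequality (3) has no such restriction.

## 5. Conclusions

Gaussian kernels SVMC attains the minimax exponent under geometric and Tsybakov noise for every polynomial rate of strong mixing, with or without conditionally independent labels. We have not shown that the factor $m^\xi$ can be reduced to a logarithm, and we have not optimized the dependence on the confidence level. It also remains open whether Corollary 2 holds under strong mixing alone.

## Appendix A. Main tools

Put $\Phi_x(u)=(4\sigma^2/\pi)^{d/4}e^{-2\sigma^2\|x-u\|^2}$. Then $\langle\Phi_x,\Phi_{x'}\rangle_{L_2(\mathbb R^d)}=e^{-\sigma^2\|x-x'\|^2}$. Hence $\mathcal H_\sigma$ consists of the functions $f(x)=\langle\Phi_x,\phi\rangle$, and $\|f\|_\sigma$ is the smallest $\|\phi\|_2$ in such a representation (Steinwart & Christmann, 2008, Theorem 4.21).

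**Proof of Lemma 1.** For $\|u\|\le2$, let $\phi(u)=1$ if $\operatorname{dist}(u,X_1)<\operatorname{dist}(u,X_{-1})$, and $\phi(u)=-1$ otherwise. Let $\phi=0$ elsewhere. With $G$ a standard normal vector, put
$$f_0(x)=\mathbb E\,\phi\big(x+G/(2\sigma)\big)=\langle\Phi_x,(\sigma^2/\pi)^{d/4}\phi\rangle.$$
Then $|f_0|\le1$ and $\|f_0\|_\sigma^2\le C\sigma^d$.

For $x\notin X_0$, the function $\phi$ equals $f_c(x)$ on the open ball of radius $\min\{\tau_x/2,1\}$ around $x$. Since $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, Markov's inequality gives
$$|f_0(x)-f_c(x)|\le2^{1+d/2}\big(e^{-\sigma^2\tau_x^2/4}+e^{-\sigma^2}\big).$$
Now use the equality in (2) and Definition 1 with $t=4/\sigma^2$. ∎

**Proof of Lemma 2.** We use piecewise Taylor approximation, as in van der Vaart and van Zanten (2009). The representation above extends $f$ to $\mathbb R^d$. By the Cauchy–Schwarz inequality and scaling, its partial derivatives of order $k$ are bounded by $C_{k,d}\,\sigma^km^\kappa$.

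Partition $X$ by a grid of cubes of side $h=m^{-\xi/d}/\sigma$. There are at most $(4/h)^d$ cells. Fix $k$ with $k\xi/d\ge\kappa+1$. On a cube with corner $x^0$, the Taylor polynomial of degree $k-1$ at $x^0$ has error at most $Cm^\kappa(\sigma h)^k\le C/m$.

In the variable $(x-x^0)/h\in[0,1]^d$, this polynomial has at most $k^d$ coefficients, each bounded by $Cm^\kappa$. Rounding them to multiples of $1/m$ adds an error of at most $C/m$. It leaves at most $(Cm^{\kappa+1})^{k^d}\le m^{C}$ possible polynomials. Clipping these polynomials gives the required class. ∎

The next lemma is a form of the Hilbert space covariance inequality of Dehling and Philipp (1982).

**Lemma 3.** *For $j\le N$, let $U_j$ and $V_j$ be random vectors in a Euclidean space, measurable with respect to $\mathcal A_1^i$ and $\mathcal A_{i+k}^m$ respectively. If $\sum_j\|U_j\|^2\le R$ and $\sum_j\|V_j\|^2\le R'$, then*
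$$\sum_j\big|\mathbb E\langle U_j,V_j\rangle-\langle\mathbb EU_j,\mathbb EV_j\rangle\big|\le4a(k)(R+R').$$
*The same bound holds for complex random variables, with the product in place of the inner product.*

**Proof.** Change the signs of the $U_j$ so that all differences are nonnegative, and concatenate the vectors into $U$ and $V$. By approximation, assume that these take finitely many values $u_e$ and $v_{e'}$, on events $E_e$ and $F_{e'}$. The left side is $\sum c_{ee'}\langle u_e,v_{e'}\rangle$, where $c_{ee'}=\mathbb P(E_e\cap F_{e'})-\mathbb P(E_e)\mathbb P(F_{e'})$.

Grothendieck's inequality bounds this sum by $K_G\sqrt{RR'}$ times the maximum of $\sum c_{ee'}\epsilon_e\epsilon'_{e'}$ over signs $\epsilon_e,\epsilon'_{e'}$, where $K_G<2$ (Krivine, 1979). Each such signed sum is the covariance of two $\pm1$-valued variables, so it is at most $4a(k)$. This proves the real case.

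In the complex case, multiply each $U_j$ by a unimodular constant that makes the corresponding difference real and nonnegative. Then use that $\operatorname{Re}(U_jV_j)$ is the inner product of $U_j$ and $\overline{V_j}$ in $\mathbb R^2$. ∎

In the rest of this appendix, $A_j$ and $\mathcal G_j$ are as in Proposition 1. For $I\subset\{1,\dots,m\}$ put $\Sigma_I(g)=\sum_{i\in I}(g(z_i)-\psi g)$. Since the $A_j$ are disjoint,
$$\sum_j\max_{g\in\mathcal G_j}|\Sigma_I(g)|\le\sum_{i\in I}\sum_j\big(\mathbf 1_{A_j}(z_i)+\psi(A_j)\big)\le2|I|.\tag{7}$$

Fix an integer $T\ge1$ and cut $\{1,\dots,m\}$ into consecutive blocks of length $T$, the last possibly shorter. Keep either the odd blocks or the even blocks. Place them in order at the leaves of a complete binary tree of height $H-1$, padding with empty blocks.

Each node $I$ stands for the union of the blocks below it. We write $h(I)$ for its height, $I'$ and $I''$ for its children, and $I_0$ for the root. Leaves have height $0$. Every index in $I''$ exceeds every index in $I'$ by at least $T$. Nodes of equal height are disjoint, so $\sum_I|I|\le Hm$.

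The following lemma moves the maximum over a class outside the probability. Its normalization of indicator vectors was suggested by the use of the Mazur map in Matoušek (1997).

**Lemma 4.** *Let $u\ge2T$, and attach a threshold $u_g\ge u$ to each $g$. Put $p_j(I)=\max_{g\in\mathcal G_j}\mathbb P\{|\Sigma_I(g)|>u_g\}$. Then for every integer $n\ge1$,*
$$\sum_j\mathbb P\{\exists g\in\mathcal G_j:|\Sigma_{I_0}(g)|>H^nu_g\}\le M^{1/n}\Big(\frac{8Hm\,a(T)}u+\sum_I\sum_jp_j(I)\Big).$$

**Proof.** *Step 1: A deterministic inequality.* For $0\le k\le n$ define the list
$$L_{j,k}(I)=\{g\in\mathcal G_j:|\Sigma_I(g)|>(h(I)+1)^ku_g\}.$$
Let $U_{j,k}(I)\in\mathbb R^{\mathcal G_j}$ be its indicator vector scaled to unit length, or $0$ if the list is empty. Put
$$\Omega_{j,k}=\sum_{J\text{ internal}}\langle U_{j,k}(J'),U_{j,k}(J'')\rangle,\qquad M_{j,k}=\max_I|L_{j,k}(I)|.$$

We have $\Sigma_I=\Sigma_{I'}+\Sigma_{I''}$, and $h^k+h^{k-1}\le(h+1)^k$ for $h,k\ge1$. Therefore, for $k\ge1$ and internal $I$,
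$$L_{j,k}(I)\subset L_{j,k}(I')\cup L_{j,k}(I'')\cup\big(L_{j,k-1}(I')\cap L_{j,k-1}(I'')\big).$$
The lists at the leaves are empty, because $|\Sigma_I(g)|\le2T\le u_g$ there. Iterating the inclusion down the tree gives
$$M_{j,k}\le\sum_{J\text{ internal}}|L_{j,k-1}(J')\cap L_{j,k-1}(J'')|\le\Omega_{j,k-1}M_{j,k-1}.$$
If $L_{j,n}(I_0)\neq\emptyset$, it follows that $1\le M\prod_{k<n}\Omega_{j,k}$. By the inequality of arithmetic and geometric means,
$$\mathbf 1\{L_{j,n}(I_0)\ne\emptyset\}\le\frac{M^{1/n}}n\sum_{k=0}^{n-1}\Omega_{j,k}.\tag{8}$$

*Step 2: Expectations.* Fix $k$ and an internal node $J$. For any node $I$, the sum $\sum_j\|U_{j,k}(I)\|^2$ counts the nonempty lists at $I$. By (7) it is at most $2|I|/u$. Lemma 3 gives
$$\sum_j\mathbb E\langle U_{j,k}(J'),U_{j,k}(J'')\rangle\le\frac{8a(T)|J|}u+\sum_j\langle\mathbb EU_{j,k}(J'),\mathbb EU_{j,k}(J'')\rangle.$$
Let $L'$ and $L''$ be independent, with the laws of $L_{j,k}(J')$ and $L_{j,k}(J'')$. With $0/0=0$, the $j$th term of the last sum equals
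$$\mathbb E\frac{|L'\cap L''|}{\sqrt{|L'||L''|}}\le\frac12\,\mathbb E\frac{|L'\cap L''|}{|L'|}+\frac12\,\mathbb E\frac{|L'\cap L''|}{|L''|}\le\frac{p_j(J'')+p_j(J')}2 .$$
The last step conditions on the list in the denominator. Sum over $J$ and use (8). ∎

It remains to treat one function per cell.

**Lemma 5.** *Let $g_j\in\mathcal G_j$, $u_j\ge u>0$ and $v\ge\sum_j\psi|g_j|/u_j^2$. For every node $I$, with an absolute constant $C$,*
$$\sum_j\mathbb P\{|\Sigma_I(g_j)|>u_j\}\le C|I|\Big(v+\sum_{k=1}^{T-1}\min\Big\{v,\frac{a(k)}{u^2}\Big\}+\frac{Ha(T)}u\Big).$$

**Proof.** Fix $\zeta\in[0,2]$. Put $W_j(J)=\exp(\mathrm i\zeta\Sigma_J(g_j)/u_j)-1$ and $\varphi_j(J)=1+\mathbb EW_j(J)$. We have $|W_j(J)|^2\le2|W_j(J)|\le4|\Sigma_J(g_j)|/u$. By (7), $\sum_j|W_j(J)|^2\le8|J|/u$. Also
$$\varphi_j(J)-\varphi_j(J')\varphi_j(J'')=\mathbb E[W_j(J')W_j(J'')]-\mathbb EW_j(J')\,\mathbb EW_j(J'').$$
Since $|\varphi_j|\le1$, Lemma 3 gives
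$$\sum_j|1-\varphi_j(J)|\le\sum_j|1-\varphi_j(J')|+\sum_j|1-\varphi_j(J'')|+\frac{32a(T)|J|}u.\tag{9}$$

At a leaf $B$, the variable $\Sigma_B(g_j)$ is centered, so $|1-\varphi_j(B)|\le2\operatorname{Var}\Sigma_B(g_j)/u_j^2$. Consider the sum
$$\sum_j|\operatorname{Cov}(g_j(z_i),g_j(z_{i+k}))|/u_j^2 .$$
It is at most $v$, by the Cauchy–Schwarz inequality and $g_j^2\le|g_j|$. For $k\ge1$ it is also at most $8a(k)/u^2$, by Lemma 3 and $\sum_jg_j^2\le1$. Hence
$$\sum_j|1-\varphi_j(B)|\le32|B|\Big(v+\sum_{k=1}^{T-1}\min\{v,a(k)/u^2\}\Big).$$
Iterating (9) from $I$ to the leaves bounds $\sum_j|1-\varphi_j(I)|$ by an expression of the required form, uniformly in $\zeta$. To conclude, use $\mathbf 1\{|t|>1\}\le\int_0^2(1-\cos\zeta t)\,d\zeta$ with $t=\Sigma_I(g_j)/u_j$. ∎

## Appendix B. Proofs of main results

**Proof of Proposition 1.** Put $Q=H^n$ and
$$\Delta_j=\max_{g\in\mathcal G_j}\big(|\Sigma_{\{1,\dots,m\}}(g)|-\delta m\,\psi|g|\big)_+\le2m .$$
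Let $u_0=2m\Lambda/N=2t_0\Lambda/\nu$. Since $\Lambda\ge\nu$, we have $u_0\ge2$.

*Step 1: A tail bound.* Let $u_0\le u\le m$. Take $T=\lfloor u/2\rfloor\ge u/4$ and $u_g=u+\delta m\,\psi|g|/(2Q)$. If $\Delta_j>2Qu$, then some $g\in\mathcal G_j$ has $|\Sigma_{I_0}(g)|>Qu_g$ in the tree of odd blocks or in the tree of even blocks.

Moreover $u_g^2\ge2u\delta m\,\psi|g|/Q$. So Lemma 5 applies with $v=QN/(u\delta m)$ to any choice of one function per cell, and in particular to the functions attaining $p_j(I)$. Lemmas 4 and 5 give
$$\sum_j\mathbb P\{\Delta_j>2Qu\}\le CM^{1/n}QH\,\frac mu\Big(\frac N{\delta m}+\sum_{k=1}^{T-1}\min\Big\{\frac N{\delta m},\frac{a(k)}u\Big\}+Ha(T)\Big).\tag{10}$$

*Step 2: The bracket in (10).* By the definitions,
$$\frac N{\delta m}=\frac\nu{\delta t_0}\le\Lambda,\qquad\frac{t_0}u\le\frac\nu\Lambda,\qquad\nu\le\nu\delta^{-s}\le\Lambda^{1+1/r}.$$
Thus $(t_0/u)^r\le\Lambda$ and $a(T)\le4^r\Lambda$.

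We claim that the $k$th minimum is at most $\Lambda/k$. If $r\le1$, then $k\le u$ gives $a(k)/u\le(t_0/u)^r/k\le\Lambda/k$. If $r>1$, we bound the minimum by a weighted geometric mean:
$$\Big(\frac\nu{\delta t_0}\Big)^{1-1/r}\Big(\frac{a(k)}u\Big)^{1/r}\le\frac1k\Big(\frac\nu\delta\Big)^s\Big(\frac{t_0}u\Big)^{1/r}\le\frac{\nu\delta^{-s}\Lambda^{-1/r}}k\le\frac\Lambda k.$$
Since $\sum_{k\le m}1/k\le H$, the bracket is at most $C_rH\Lambda$.

*Step 3: Integration.* Bounding each probability by $1$ when $u<u_0$, we obtain
$$\sum_j\mathbb E\Delta_j=2Q\int_0^m\sum_j\mathbb P\{\Delta_j>2Qu\}\,du\le2Q\big(Nu_0+C_rM^{1/n}QH^2m\Lambda\ln m\big).$$
Since $Nu_0=2m\Lambda$, dividing by $m$ gives (3). ∎

**Proof of Proposition 2.** Take $n=\lceil2C_2/\xi\rceil+1$, so that $M^{1/n}H^{2n+3}\le Cm^\xi$. Put $t=\varepsilon^{1/(q+1)}/C_1$ and $\chi=\mathbf 1\{|f_\psi|<t\}$. Definition 2 gives $t\,\psi\chi\le\varepsilon$, also for $q=0$ and $q=\infty$.

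For $f\in\mathcal F$ let $\tilde g_f=f_\psi(f_c-f)=|f_\psi||f_c-f|$. Then $\psi\tilde g_f=\psi g_f$, and pointwise
$$t|g_f|=t|f_c-f|\le\tilde g_f+2t\chi.\tag{11}$$
Let $A_j$ be the product of the $j$th cell with $\{-1,1\}$.

*Step 1: The case $\varepsilon=\varepsilon_1$.* Apply Proposition 1 with $\mathcal G_j=\{\frac12g_f\mathbf 1_{A_j}:f\in\mathcal F\}$ and $\delta=t/2$. Let $\Xi$ be the random sum in (3). Summing over the cells and using (11), we get for all $f\in\mathcal F$
$$\psi g_f-\psi_mg_f\le\tfrac t2\psi|g_f|+2\Xi\le\tfrac12\psi g_f+\varepsilon+2\Xi.$$
Since $\psi g_f\ge0$, this gives $Z(\mathcal F)\le4\varepsilon+8\Xi$.

By the definition of $\varepsilon_1$, we have $\nu\le w\varepsilon^{1+1/r+s/(q+1)}$. Hence $\nu\delta^{-s}\le Cw\varepsilon^{1+1/r}$. Since $1-s\le1/r$, also $\nu/\delta\le Cw\varepsilon$. So $\Lambda\le Cw\varepsilon$, and (3) gives the claim.

*Step 2: The case $\varepsilon=\varepsilon_2$.* Now $\nu\le w\varepsilon^{1+1/r}$ and $N/m\le w\varepsilon^{1+1/(q+1)}$. Apply Proposition 1 to the nonnegative functions $\frac12\tilde g_f\mathbf 1_{A_j}$ with $\delta=1/2$, and let $\Xi'$ be the random sum in (3). For all $f\in\mathcal F$,
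$$\psi g_f\le2\psi_m\tilde g_f+4\Xi',\qquad\mathbb E\,\Xi'\le Cw\,m^\xi\varepsilon.\tag{12}$$

Given $z_1,\dots,z_{i-1},x_i$, the variable $(\tilde g_f-g_f)(z_i)$ has mean zero by Assumption 2. It ranges over an interval of length $2|f_c-f|(x_i)$. Applying Hoeffding's lemma successively shows that
$$Y_f=\frac t2\sum_i(\tilde g_f-g_f)(z_i)-\frac{t^2}8\sum_i(f_c-f)^2(x_i)$$
satisfies $\mathbb Ee^{Y_f}\le1$. By Jensen's inequality, $Y^*=\max_{f\in\mathcal F}Y_f$ has $\mathbb EY^*\le N\ln M$.

Using $(f_c-f)^2\le2|f_c-f|$ and (11), we get
$$\psi_m\tilde g_f-\psi_mg_f\le\tfrac12\psi_m\tilde g_f+t\,\psi_m\chi+\frac{2Y^*}{tm}.$$
With (12), this gives $Z(\mathcal F)\le4\Xi'+4t\,\psi_m\chi+8Y^*/(tm)$. Take expectations and use $N/(tm)\le C_1w\varepsilon$. ∎

**Proof of Theorems 1 and 2.** Comparison with $f=0$ in (1) gives $\|f_{S,\lambda}\|_\sigma\le\lambda^{-1/2}\le m^\kappa$. Comparison with the function $f_0$ of Lemma 1 gives
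$$\psi_mg_{\bar f_{S,\lambda}}\le\psi_mg_{f_0}+\lambda\|f_0\|_\sigma^2.$$
Let $\mathcal F$ be the class of Lemma 2. For every sample,
$$0\le\psi g_{\bar f_{S,\lambda}}\le4\psi_mg_{f_0}+4\lambda\|f_0\|_\sigma^2+Z(\mathcal F)+C/m.\tag{13}$$

In both theorems $1/m\le\varepsilon^{1+1/\alpha}$. By Lemma 1 and (4),
$$\mathbb E\psi_mg_{f_0}=\psi g_{f_0}\le C\varepsilon,\qquad\lambda\|f_0\|_\sigma^2\le C\varepsilon^{-1/\alpha}/m\le C\varepsilon.$$
Proposition 2 applies with $w=Cm^\xi$ and gives $\mathbb EZ(\mathcal F)\le Cm^{2\xi}\varepsilon$. Replacing $\xi$ by $\xi/2$ and using (2) proves (5). ∎

**Proof of Corollary 1.** Choose $r$ with $\theta(q,r)>\theta(q,\infty)-\xi/2$. In the first case, and for a stationary u.e.M.c., Assumption 1 holds with a constant $t_0$ once $m\ge t_0$. Theorem 1 gives the claim.

A u.e.M.c. with another initial law can be coupled with a stationary copy so that, with probability at least $1-1/m$, they differ only in the first $k=O(\ln m)$ observations. Changing $k$ observations changes the right side of (13) by at most $32k/m$. The bound on the expected error therefore increases by $O(\ln m/m)$. ∎

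**Proof of Corollary 2.** Let $\varepsilon$ be $\varepsilon_1$ or $\varepsilon_2$, as appropriate. If $t_0>m'$, then $\varepsilon$ is bounded below and there is nothing to prove. Otherwise both subsamples inherit the assumptions, and replacing $m$ by $m'$ changes $\varepsilon$ by a bounded factor.

The joint law of the two subsamples is within $b(m')\le(t_0/m')^r\le C\varepsilon$ of the product of their laws. Here we used $\theta(q,r)\le\theta(\infty,r)<r$. Since the excess error lies in $[0,1]$, we may assume that the subsamples are independent.

The grid contains a $\sigma$ satisfying (4) for sample size $m'$. Let $f^*$ be the corresponding clipped output. Given the first subsample, the candidates form a $(1,H+1)$-class $\mathcal F$. With $\psi_{m'}$ and $Z$ computed on the last subsample, the choice of $\hat f$ gives
$$\psi g_{\hat f}\le4\psi_{m'}g_{f^*}+Z(\mathcal F).$$
Take expectations and apply (2), Proposition 2 and the second inequality in (5). ∎

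**Proof of Theorem 3.** We combine Assouad's hypercube method, as used by Audibert and Tsybakov (2007), with a holding chain of the kind used by Doukhan, Massart, and Rio (1994). The passage to a single distribution follows the approach of Antos and Lugosi (1998).

*Step 1: The distributions.* Let $0<\varepsilon\le1$ and $\delta\in\{1,\varepsilon^{1/(q+1)}\}$. Put
$$c_1=\min\{1,2^{-1/r}/r\},\qquad N=\lceil\varepsilon^{-1/\alpha}\rceil,\qquad\mu=\frac{c_1\varepsilon}{16\delta}\le\frac1{16}.$$
Choose $N$ disjoint open balls of radius $c_dN^{-1/d}$ inside $\frac12X$, with centers $o_1,\dots,o_N$. Let $o_0$ be a unit vector. Let $\psi_X$ give mass $\mu/N$ to each of $o_1,\dots,o_N$ and mass $1-\mu$ to $o_0$. For $\omega\in\{-1,1\}^N$, let $f_\psi=\omega_j\delta$ on the $j$th ball and $f_\psi=1$ elsewhere.

Definition 2 holds with $C_1=1$, since either $\delta=1$ or $\mu\le\delta^q$. Also
$$\int|f_\psi|\,\tau_x^{-\alpha d}\,d\psi_X\le2^{\alpha d}+c_d^{-\alpha d}\mu\delta N^\alpha\le2^{\alpha d}+c_d^{-\alpha d}2^\alpha.\tag{14}$$
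Because $u^{\alpha d/2}e^{-u}$ is bounded on $(0,\infty)$, Definition 1 holds with a constant depending only on $\alpha$ and $d$.

*Step 2: The chain.* Let $T=1$ or $T=T_*:=\max\{1,c_1t_0\mu^{-1/r}\}$. Put $\pi(z)=1$ if $x=o_0$ and $\pi(z)=1/T$ otherwise. Let $\tilde\psi$ be the probability measure proportional to $\pi\,d\psi$.

Independently draw $z_1\sim\psi$, proposals $\tilde z_i\sim\tilde\psi$ and uniform variables $\vartheta_i\in[0,1]$, for $2\le i\le m$. Set $z_i=\tilde z_i$ if $\vartheta_i\le\pi(z_{i-1})$, and $z_i=z_{i-1}$ otherwise. Since $\psi(z)\pi(z)\tilde\psi(z')$ is symmetric in $z,z'$, the chain is reversible with stationary law $\psi$.

Run two copies from independent stationary starts, using the same $(\tilde z_i,\vartheta_i)$. They start apart with probability at most $2\mu$, and they have merged once some $\vartheta_i\le1/T$. Hence $b(k)\le2\mu(1-1/T)^k$. This vanishes if $T=1$. Otherwise $e^{-u}\le(r/u)^r$ gives
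$$b(k)\le2\mu(rT/k)^r=2(rc_1)^r(t_0/k)^r\le(t_0/k)^r.$$

*Step 3: Testing the signs.* Let $\omega$ be uniform on $\{-1,1\}^N$. Let $n_j$ count the draws among $z_1,\tilde z_2,\dots,\tilde z_m$ whose input is $o_j$. Then $\mathbb En_j\le\mu/N+2m\mu/(NT)$. Suppose that
$$\frac{16m\mu\delta^2}{NT}\le1.\tag{15}$$
Then $\delta^2\mathbb En_j\le1/4$.

Condition on all drawn inputs, all $\vartheta_i$, and the labels drawn at points other than $o_j$. These are jointly independent of $\omega_j$. The sample is then a function of $n_j$ independent labels with mean $\omega_j\delta$. The two possible laws of these labels have Hellinger affinity $(1-\delta^2)^{n_j/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\delta^2)^{n_j}}\le\delta\sqrt{n_j}$. It follows that
$$\mathbb P\{h_S(o_j)\ne\omega_j\}\ge\tfrac12\big(1-\delta\sqrt{\mathbb En_j}\big)\ge\tfrac14 .$$
Let $F$ be the fraction of indices $j\geq1$ with $h_S(o_j)\ne\omega_j$. The excess error is at least $\mu\delta F$. So for some $\omega$, its expectation is at least $\mu\delta/4=c_1\varepsilon/64$.

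*Step 4: Parts (a) and (b).* If $T=T_*$, the left side of (15) is at most $(m/t_0)\,\varepsilon^{1+1/\alpha+1/r}\delta^{1-1/r}$. If $T=1$, it is at most $m\varepsilon^{1+1/\alpha}\delta$. So (15) holds for each of the following choices:

1. $T=T_*$, $\delta=1$ and $\varepsilon=(t_0/m)^{\theta(\infty,r)}$;
2. $T=T_*$, $\delta=\varepsilon^{1/(q+1)}$ and $\varepsilon=(t_0/m)^{\theta(q,r)}$, provided $r>1$;
3. $T=1$, $\delta=\varepsilon^{1/(q+1)}$ and $\varepsilon=m^{-\theta(q,\infty)}$.

Since $\theta(q,r)=\theta(\infty,r)$ for $r\le1$, choices 1 and 2 prove (a). Choice 1 has deterministic labels and choice 3 is i.i.d. Both satisfy Assumption 2, which proves (b).

*Step 5: Part (c).* For $l\ge1$ let $m_l=2^{l^2}$, and take $\varepsilon_l,\delta_l,N_l$ from choice 3 with $m=m_l$. Choose disjoint balls $D_l\subset\frac12X$ of radii $2^{-l-3}$. In $D_l$ place a scaled copy of the $N_l$ balls of Step 1, with signs of its own and total mass
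$$\mu_l=2^{-l(1+\alpha d)}\frac{\varepsilon_l}{16\delta_l}.$$
Put the remaining mass at $o_0$.

Layer $l$ contributes $O(2^{-l})$ to the integral in (14), so Definition 1 holds. For $q<\infty$ we have $\sum_{l:\delta_l<t}\mu_l\le t^q$, and for $q=\infty$ all $\delta_l$ equal $1$. So Definition 2 holds with $C_1=1$.

Draw all signs independently and uniformly. Let $F_l$ be the fraction of wrong signs in layer $l$ after $m_l$ i.i.d. observations. The argument of Step 3 gives $\mathbb EF_l\ge1/4$, and hence $\mathbb P\{F_l\ge1/8\}\ge1/8$. By the reverse Fatou lemma, some fixed sign sequence $\omega$ satisfies
$$\limsup_{l\to\infty}\mathbb P\{F_l\ge1/8\mid\omega\}\ge1/8.$$
On the event $F_l\ge1/8$, the excess error is at least $\mu_l\delta_l/8=m_l^{-\theta(q,\infty)-o(1)}$. This proves (c). ∎
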